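# Distribution of the largest roots for Roy's test in fractional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Theta_1>\Theta_2>\cdots$ be the null roots of multivariate analysis of variance, with $p$ variates and $q$ hypothesis degrees of freedom. Their usual density makes sense only if $p$ or $q$ is an integer. We continue the joint density of the $k$ largest roots to all real $p,q>0$ by a Pfaffian series, and ask when it is still a probability density. Unless $p$ and $q$ lie strictly between the same consecutive integers, exactly $\lceil\min(p,q)\rceil$ roots exist. In the excepted squares infinitely many exist, provided the error parameter is an integer or a half-integer, as in the classical tables. For these error parameters Roy's largest root therefore has a distribution for every $p,q>0$, including values for which there is no Wishart matrix.

**Keywords:** Roy's test, MANOVA, largest eigenvalue, Jacobi ensemble, Gindikin set, Pfaffian, $z$-measures.

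## 1. Introduction

For independent central $p\times p$ Wishart matrices $\mathbf A,\mathbf B$, with common covariance and $\nu\ge p$ and $q$ degrees of freedom, the nonzero eigenvalues of $(\mathbf A+\mathbf B)^{-1}\mathbf B$ have density

$$f(\theta_1,\dots,\theta_s)=C(s,m,n)\,\Delta(\theta)\prod_{i=1}^s\theta_i^m(1-\theta_i)^n\tag{1}$$

on $1>\theta_1>\dots>\theta_s>0$. Here $\Delta(\theta)=\prod_{i<l}(\theta_i-\theta_l)$,

$$C(s,m,n)=\pi^{s/2}\prod_{i=1}^s\frac{\Gamma(\frac{i+2m+2n+s+2}2)}{\Gamma(\frac i2)\Gamma(\frac{i+2m+1}2)\Gamma(\frac{i+2n+1}2)},$$

and $s=\min(p,q)$, $m=(|q-p|-1)/2$, $n=(\nu-p-1)/2$.

Chiani [1] expressed the cumulative distribution function (CDF) of Roy's statistic $\Theta_1$ as a Pfaffian of order $s$ or $s+1$. In his formula $m$ and $n$ are real, while $s$ is the size of a matrix. For fixed $n$ it covers the half-lines on which $p$ is an integer and $q>p-1$, and their mirror images. The matrix model goes no further: by Gindikin's theorem [2] there is no $p\times p$ Wishart law with noninteger $q<p-1$. Does the largest root nevertheless exist at the other points of the quadrant $p,q>0$? If so, how many roots come with it?

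The exact formulas in [3, 4, 5] all assume an integer number of roots. For complex matrices the size is a free parameter of a Painlevé equation [6], but this does not by itself give positivity. The closest work concerns $z$-measures on partitions. For integer $n$, the CDF of $\Theta_1$ is the $z$-measure of the partitions with at most $n$ rows (cf. [3, 7]). Borodin and Olshanski [8] show that, for real parameters, this measure is strictly positive exactly in the *complementary series*, where $p$ and $q$ lie between the same consecutive integers. Elsewhere, apart from degenerate cases, it is signed.

In this paper we show that the largest roots survive in the signed region, and we determine exactly how many do. The proof uses Kaneko's integral [9] and a random flow of the unit interval. The flow is a Loewner flow of hypergeometric type [10], and the use of Euler integrals as its martingales follows Dubédat [11]. Another link between such flows and Jacobi ensembles is given in [12].

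We write ${}_2F_1$ for Gauss's function, and $H$ for the hypergeometric function of a quaternion matrix argument:

$$H(\alpha,\beta;\sigma;x_1,\dots,x_r)=\sum_\lambda\frac{[\alpha]_\lambda[\beta]_\lambda}{[\sigma]_\lambda}\frac{C_\lambda(x)}{|\lambda|!},\qquad[\alpha]_\lambda=\prod_{i=1}^r(\alpha-2i+2)_{\lambda_i}.$$

The sum is over partitions with at most $r$ parts. We use the following facts [13, Chs. XI, XII, XV]. The zonal polynomials $C_\lambda$ are homogeneous with nonnegative coefficients, and

$$\frac{C_\lambda(1,\dots,1)}{|\lambda|!}\le\frac{\mathrm{const}(r)}{[2r-1]_\lambda}\prod_{i=1}^r(1+\lambda_i)^{4(r-i)}.\tag{2}$$

For $\sigma>2r-2$ the series converges when all $|x_i|<1$, and, wherever the series involved converge,

$$H(\alpha,\beta;\sigma;x)=\prod_i(1-x_i)^{-\alpha}H\big(\alpha,\sigma-\beta;\sigma;\tfrac{x}{x-1}\big)=\prod_i(1-x_i)^{\sigma-\alpha-\beta}H(\sigma-\alpha,\sigma-\beta;\sigma;x).\tag{3}$$

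Kaneko's integral [9] states that, under (1),

$$\mathbb E\prod_{i=1}^r\prod_{l=1}^s(y_i-\Theta_l)=\frac{C(s,m,n)}{C(s,m,n+r)}H(-s,\,2m+2n+2r+s+1;\,2n+2r;\,1-y).\tag{4}$$

From now on $n>-1$ and $m=(q-p-1)/2$. A pair $(p,q)$ is *classical* if $p$ is a positive integer and $q>p-1$.

## 2. Exact distribution of the largest roots for real $p$ and $q$

For $p,q>-2n-2$ and $j\ge0$, define

$$K_j=\prod_{i=0}^{j-1}\frac{\sqrt\pi\,\Gamma(\frac{p+i}2+n+1)\Gamma(\frac{q+i}2+n+1)}{\Gamma(\frac{p-i}2)\Gamma(\frac{q-i}2)\Gamma(n+i+1)\Gamma(n+i+\frac32)},\qquad A_j(y)=K_jH(j-p,\,j+q+2n;\,2j+2n;\,1-y),$$

$$\omega_j(y_1,\dots,y_j)=\Delta(y)A_j(y)\prod_{i=1}^jy_i^m(1-y_i)^n.$$

Thus $\omega_0=1$. For $1>x_1>\dots>x_k\ge\theta>0$, put

$$J_k(x;\theta)=\sum_{j\ge0}(-1)^j\int_{\theta<y_1<\dots<y_j<1}\omega_{k+j}(x,y)\,dy,\qquad F(\theta)=J_0(\theta),\qquad f_k(x)=J_k(x;x_k).\tag{5}$$

**Theorem 1.**

1. *For even $j$, $\omega_j$ is the Pfaffian of the matrix $\{\omega_2(y_i,y_l)\}$. For odd $j$ the matrix is bordered by the column $\{\omega_1(y_i)\}$. The series (5) converges absolutely and is symmetric in $p,q$.*
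2. *For classical pairs, $F$ is the CDF of $\Theta_1$, and $f_k$ is the density of $(\Theta_1,\dots,\Theta_k)$ for $k\le p$.*
3. *$F$ has an absolutely convergent expansion in the powers $(1-\theta)^{j(n+1)+d}$, $j,d=0,1,\dots$, with coefficients holomorphic and of polynomial growth in $\operatorname{Re}p,\operatorname{Re}q\ge1$. It is the only function of this kind that equals Roy's CDF at all positive integers $p,q$.*

We say that **$k$ roots exist** for $(p,q,n)$ if there are random variables $1>\Theta_1>\dots>\Theta_k>0$ such that $(\Theta_1,\dots,\Theta_i)$ has density $f_i$ for every $i\le k$. Our main result decides when this happens. Put $\delta=\lceil2n\rceil-2n\in[0,1)$.

**Theorem 2.** *Let $p,q>0$, $n>-1$ and $k\ge1$.*

1. *If no interval $(l,l+1)$ with integer $l$ contains both $p$ and $q$, then $k$ roots exist if and only if $\min(p,q)>k-1$.*
2. *If such an interval contains both and $2n$ is an integer, then $k$ roots exist for every $k$.*
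3. *In all cases, $k$ roots exist if $\min(p,q)>k-1$ and $p+q>2k-2+\delta$.*

In particular, $F$ is a CDF whenever $p+q>\delta$. This holds for all $p,q>0$ if $2n$ is an integer. It also holds if $\nu=2n+p+1$ is an integer, since then $\delta=p-\lfloor p\rfloor$.

We shall use the following **transfer principle**. Fix $n$, and consider an identity between analytic functions whose Taylor coefficients at some point are rational in $(p,q)$. If it holds for the classical pairs with $p$ and $q-p$ large, then it holds identically, because no nonzero polynomial vanishes at all these pairs.

**Proof of Theorem 1.** Symmetry follows from the second transformation in (3).

Let $(p,q)$ be classical, and regard (1) as an antisymmetric function on $(0,1)^p$. We have $K_j=C(p,m,n)/C(p-j,m,n+j)$ for $j\le p$, and $K_j=0$ for $j>p$. Hence (4) gives

$$\omega_j(y)=\int_{1>z_1>\dots>z_{p-j}>0}f(y,z)\,dz.\tag{6}$$

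For distinct $z_0,\dots,z_N$,

$$\mathbf 1\{z_0>\dots>z_N\}=\sum_{j=0}^N(-1)^j\,\mathbf 1\{z_0<\dots<z_j\}\,\mathbf 1\{z_{j+1}>\dots>z_N\}.$$

Indeed, the sum telescopes when each term is split according to the sign of $z_j-z_{j+1}$. Taking $z_0=\theta$, we find that $J_k(x;\theta)$ is the integral of $f(x,z)$ over $\theta>z_1>\dots>z_{p-k}>0$. This proves part 2.

Let $\Phi(z)\in\mathbb R^p$ have entries $z^{m+p-i}(1-z)^n$, and put

$$h=\int_0^1\Phi(z)\,dz,\qquad\Omega=\iint_{z>z'}\Phi(z)\wedge\Phi(z')\,dz\,dz'.$$

De Bruijn's formula [14] says that the ordered integral of $\Phi(z_1)\wedge\dots\wedge\Phi(z_N)$ is the part of degree $N$ in $(1+h)\wedge\exp\Omega$.

For even $p$, let $\langle w_1\cdots w_{2i}\rangle$ be $C(p,m,n)$ times the top coefficient of $w_1\wedge\dots\wedge w_{2i}\wedge\exp\Omega$. The empty bracket equals $1$. Expansion in a symplectic basis then shows that each bracket is the Pfaffian of the brackets of pairs. By (6), $\omega_j$ equals $\langle\Phi(y_1)\cdots\Phi(y_j)\rangle$ or $\langle\Phi(y_1)\cdots\Phi(y_j)h\rangle$, according to the parity of $j$. For odd $p$, adjoin a basis vector $e$ and use $\Omega+h\wedge e$ and $e$ in place of $\Omega$ and $h$.

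This proves the Pfaffian identity for classical pairs. It transfers to all pairs, because the factors of $K_j$ with indices $i$ and $i+2$ have a ratio that is rational in $(p,q)$.

Hadamard's inequality now gives, for complex $|1-y_i|\le\rho<1$,

$$\Big|\omega_j(y)\prod_i(1-y_i)^{-n}\Big|\le M_\rho^{\,j}(j+1)^{(j+1)/4}.\tag{7}$$

Ordered integration contributes a factor $1/j!$, so (5) converges absolutely. This completes part 1.

The $j$th term of $F$ is $(1-\theta)^{j(n+1)}$ times a power series in $1-\theta$, whose coefficients are $K_j$ times polynomials in $p,q$. The double series converges absolutely by (7) and Cauchy's estimates. Each $K_j$ has polynomial growth by Stirling's formula. By Carlson's theorem, a holomorphic function of polynomial growth on a right half-plane is determined by its values at the integers. Applying this in $p$ and then in $q$ proves part 3. ∎

Termwise differentiation of (5) gives

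$$\partial_\theta J_k(x;\theta)=f_{k+1}(x,\theta),\qquad F(1)=1.\tag{8}$$

**Proof of necessity in Theorem 2.** If $K_k=0$, then $f_k\equiv0$. Otherwise take $x_i=1-i\varepsilon$. The first term of $f_k(x)$ is asymptotic to a positive multiple of $K_k\varepsilon^{kn+k(k-1)/2}$. For $j\ge k$, the function in (7) vanishes to order at least $k(k-1)/2$ at $y=(1,\dots,1)$. By the Schwarz lemma, the sum of the remaining terms is therefore smaller by a factor $O(\varepsilon^{n+1})$. So the existence of $k$ roots forces $K_1,\dots,K_k>0$.

Suppose in addition that $p\le q$ and $i=\lceil p\rceil\le k-1$. Then $K_{i+1}/K_i>0$ says that

$$\frac1{\Gamma(\frac{p-i}2)\,\Gamma(\frac{q-i}2)}>0.$$

This excludes $p=i$, so the first gamma factor is negative. The second must be negative too, which forces $q<i$. Thus both $p$ and $q$ lie in $(i-1,i)$. ∎

Sufficiency is proved in Sections 3 and 4.

## 3. A closed form for integer $n$

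**Theorem 3.** *Let $n\ge0$ be an integer, $r=k+n$, and*

$$\xi=(1-\theta/x_1,\dots,1-\theta/x_k,\,1-\theta,\dots,1-\theta)\in\mathbb R^r.$$

*Then*

$$J_k(x;\theta)=K_k\,\theta^{(p-k)(q-k)/2}\,\Delta(x)\,H(k-p,k-q;2r;\xi)\prod_{i=1}^kx_i^{(p+q-1)/2-k}(1-x_i)^n.\tag{9}$$

*If $p,q\in(l,l+1)$ for an integer $l\ge-1$, then $k$ roots exist for every $k$.*

**Proof.** For a classical pair, $J_k$ is an integral over $p-k$ roots below $\theta$. Rescale these roots to $(0,1)$, and treat $(1-z)^n$ as $n$ linear factors. Formula (4) with parameters $(p-k,m,0)$, followed by the first transformation in (3), gives (9). For integer $n$ every $K_j$ is a polynomial in $(p,q)$. Hence so are the Taylor coefficients of both sides at $x_1=\dots=x_k=\theta=1$, and (9) transfers.

Now let $p,q\in(l,l+1)$, $\alpha=k-p$ and $\beta=k-q$. Then $K_k>0$, and $(\alpha+d)(\beta+d)>0$ for every integer $d$. Thus $f_k\ge0$. Since $0\le\xi_i\le1-\theta$, the bound (2) gives

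$$H(\alpha,\beta;2r;\xi)\le\mathrm{const}\prod_{i=1}^r\sum_{d\ge0}(1+d)^{\alpha+\beta+1-4i}(1-\theta)^d.$$

Let $h$ be the number of $i\le r$ with $\alpha+\beta+2-4i>0$. Up to a logarithmic factor, the product is $O(\theta^{2h^2-h(\alpha+\beta)})$ as $\theta\to0$. Up to the same factor,

$$J_k(x;\theta)=O\big(\theta^{(\alpha-2h)(\beta-2h)/2}\big),$$

so $J_k(x;\theta)\to0$. By (8), $f_1$ has mass one and each $f_k$ is a marginal of $f_{k+1}$. ∎

## 4. A recursion in the parameters

Put

$$a=p/2,\qquad b=q/2,\qquad\gamma=n+\tfrac12,\qquad c=a+b+\gamma,$$

and assume $a,b,c>0$. A superscript $\flat$ refers to the parameters $(p,q,n-\frac12)$, and a superscript $\sharp$ to $(p-1,q-1,n+\frac12)$. We shall construct the roots from the $\flat$ roots when $\gamma>0$, and from the $\sharp$ roots when $\gamma\le0$.

Call $x=(x_1,\dots,x_{2k},\theta)$ a list of *levels* if $1\ge x_1\ge\dots\ge x_{2k}\ge\theta>0$. Let $W_{k,j}(x)$ be the integral of $\omega_{k+j}$ over the region

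$$x_{2i}<y_i<x_{2i-1}\quad(i\le k),\qquad\theta<y_{k+1}<\dots<y_{k+j}<1.\tag{10}$$

Set $W_{k,-1}=0$ and $P_k=\sum_j(-1)^jW_{k,j}$. By (8), random variables $1>\Theta_1>\dots>\Theta_k>0$ have the densities $f_1,\dots,f_k$ if and only if

$$\Pr\{x_{2l}<\Theta_l\le x_{2l-1}\text{ for }l\le i,\ \Theta_{i+1}\le\theta\}=P_i(x)\qquad(0\le i<k).\tag{11}$$

It suffices to check this for distinct levels below $1$.

Define

$$Z(u)={}_2F_1(a,b;c;u),\qquad v(y,u)=\frac{y(1-y)}{2(1-uy)},$$

$$L=u(1-u)\partial_u^2+\big(c-(a+b+1)u\big)\partial_u-ab.$$

Then $LZ=0$, and $Z\ge1$ on $[0,1)$.

**Lemma 1.** *There are functions $W_{k,j}(x;u)$, $0\le u<1$, smooth for distinct levels below $1$, such that $W_{k,j}(x;0)=W_{k,j}(x)$ and*

$$LW_{k,j}+\sum_{\text{levels }z}v(z,u)\,\partial_zW_{k,j}=0.\tag{12}$$

*The ratio $W_{k,j}(x;u)/Z(u)$ is bounded when $\theta$ is bounded away from $0$. As $u\to1$ and $x$ tends to a list of levels $\bar x$, the ratio has the following limit.*

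*(a) If $\gamma>0$, the limit is $W^\flat_{k,j}(\bar x)$.*

*(b) Let $\gamma\le0$, and suppose that $(1-z)/(1-u)\to0$ for each level $z$ tending to $1$. If $\bar\theta=1$, the limit is $\mathbf 1\{k=j=0\}$. If $\bar\theta<1$, it is*

$$(-1)^{k+j}\big[W^\sharp_{k,j}(\bar x)-W^\sharp_{k,j-1}(\bar x)\big]+\mathbf 1\{k\ge1,\ \bar x_2<1=\bar x_1\}\,W^\sharp_{k-1,j}(\bar x_3,\dots,\bar\theta).\tag{13}$$

**Proof.** *Step 1: a differential equation.* For a classical pair, put $G=f(y)\prod_i(1-uy_i)^{-1/2}$ and $t_i=y_i/(1-uy_i)$. Then

$$\frac{LG}G=u(1-u)\Big[\tfrac14\Big(\sum t_i\Big)^2+\tfrac12\sum t_i^2\Big]+\tfrac12\big(c-(a+b+1)u\big)\sum t_i-ab.$$

With $v_i=v(y_i,u)$, we have

$$2v_i=y_i\big(1-(1-u)t_i\big)=(1-y_i)t_i,\qquad2\,\frac{v_i-v_l}{y_i-y_l}=1-(1-u)(t_i+t_l+ut_it_l).$$

Inserting these in the logarithmic derivatives of $G$ gives

$$LG+\sum_i\partial_{y_i}(v_iG)=0.\tag{14}$$

Replace $f$ by $G$ in (6), and call the result $\omega_j(y;u)$. The boundary terms vanish, so $\omega_j(y;u)$ satisfies (14) in $j$ variables. In particular $\omega_0(u)=Z(u)$. Write

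$$\omega_j(y;u)=\Delta(y)R(y;u)\prod_iy_i^m(1-y_i)^n(1-uy_i)^{-1/2},\qquad R=\sum_{d\ge0}r_d(y)u^d.\tag{15}$$

Here $r_0=A_j$. Equation (14) expresses $(d+1)(d+c)r_{d+1}$ linearly through $r_0,\dots,r_d$ and their first derivatives, with coefficients polynomial in $y,p,q$.

For general $(p,q)$, we define the $r_d$ by this recursion. They are symmetric and holomorphic for $|1-y_i|<1$, and they are holomorphic in $(p,q)$ near the given pair. Their Taylor coefficients at $y=(1,\dots,1)$ are $K_j$ times rational functions of $(p,q)$.

*Step 2: summing the series.* Until Step 5, the pairs to which we transfer are generic, meaning that none of $p,q,c$ is an integer. They may be complex and close to the given pair. We claim that

$$R(y;u)=\sum_{l=0}^jQ_l(y)Z_l(u),\qquad Z_l(u)={}_2F_1\big(a-\tfrac j2,\,b-\tfrac j2;\,c-j+l;\,u\big),\tag{16}$$

where each $Q_l$ is a combination of $r_0,\dots,r_j$ with coefficients rational in $(p,q)$.

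For a classical pair, let $N=p-j\ge1$. Let $M$ be a real symmetric $N\times N$ matrix with density proportional to $(\det M)^m\det(I-M)^n$ on $0<M<I$. The average of $(1-u\,e^TMe)^{-N/2}$ over unit vectors $e$ is $\det(I-uM)^{-1/2}$. By rotation invariance, $R$ is therefore a constant multiple of

$$\mathbb E\Big[(1-uM_{11})^{-N/2}\prod_{i=1}^j\det(y_iI-M)\Big].$$

Use the coordinates

$$M=\begin{pmatrix}\tau&\sqrt{\tau(1-\tau)}\,w^T\\ \sqrt{\tau(1-\tau)}\,w&V+(1-\tau)ww^T\end{pmatrix}.$$

Then $\det M=\tau\det V$ and $\det(I-M)=(1-\tau)\det(I-V-ww^T)$. The Jacobian is $(\tau(1-\tau))^{(N-1)/2}$. So $\tau$ is independent of $(V,w)$ and has the beta law with parameters $b-j/2$ and $a-j/2+\gamma$. Moreover,

$$\det(yI-M)=(y-\tau)\det(yI-V)-(1-\tau)\,y\,w^T\operatorname{adj}(yI-V)\,w$$

is affine in $\tau$. Expanding the product in powers of $1-\tau$ and using Euler's integral gives the form (16).

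The coefficients of $u^0,\dots,u^j$ determine the $Q_l$. Indeed, the matrix $\{1/(c-j+l)_d\}_{l,d=0}^j$ is invertible, because a nonzero combination of $1/(z)_0,\dots,1/(z)_j$ has at most $j$ zeros. Each further coefficient of (16) now transfers. In particular, the series in (15) converges for $|u|<1$, and (15) solves (14).

*Step 3: values at $u=1$.* If $\gamma>0$, then

$$\sum_{l=0}^jQ_l(y)\,\frac{Z_l(1)}{Z(1)}=A_j^\flat(y).\tag{17}$$

For classical pairs this says that setting $u=1$ lowers $n$ by $\frac12$.

If $\gamma\le0$, put

$$S(u)=\int_0^1(1-y)^n(1-uy)^{-1/2}dy,\qquad e_u(y)=\frac{(1-y)^n(1-uy)^{-1/2}}{S(u)}.$$

As $u\to1$ we have $S(u)\to\infty$, and the probability density $e_u$ concentrates at $1$. If $y_i$ is the largest of several variables, then

$$(y_i-y_l)(1-y_l)^n(1-uy_l)^{-1/2}\le(1-y_l)^{n+1/2}.\tag{18}$$

Apply dominated convergence to the classical integrals divided by $S(u)$. In the limit, the largest integration variable is set to $1$, and the other variables acquire the exponent $n+\frac12$. This gives

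$$\frac ZS\to\frac{C(p,m,n)}{C(p-1,m,n+\frac12)},\qquad\frac{\omega_j(y;u)}{Z(u)}\to(-1)^j\omega_j^\sharp(y).$$

The functions $Z_l$ with $l\ge1$ are continuous at $1$, since $\gamma+l>0$. Hence

$$Q_0(y)\lim\frac{Z_0}Z=(-1)^jA_j^\sharp(y)\prod_i(1-y_i).\tag{19}$$

In particular $Q_0$ vanishes at $y_1=1$. Setting $y_1=u=1$ in the classical integral for $R$ then gives

$$\sum_{l\ge1}Q_l(1,y_2,\dots,y_j)\,Z_l(1)\lim\frac SZ=A^\sharp_{j-1}(y_2,\dots,y_j).\tag{20}$$

To transfer (17), (19) and (20), we check their gamma factors. Write $\Gamma_*(z)=\Gamma(a+z)\Gamma(b+z)$, and let $\propto$ omit factors independent of $(p,q)$. The definition of $K_j$ gives

$$\frac{K_j}{K_j^\flat}\propto\frac{\Gamma_*(\gamma+\frac j2)}{\Gamma_*(\gamma)},\qquad\frac{K_j}{K_j^\sharp}\propto\frac{\Gamma_*(-\frac j2)}{\Gamma_*(0)},\qquad\frac{K_j}{K_{j-1}^\sharp}\propto\frac{\Gamma_*(\gamma+\frac j2)}{\Gamma_*(0)}.$$

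Gauss's sum gives

$$Z_l(1)\propto\frac{\Gamma(c-j+l)}{\Gamma_*(\gamma+l-\frac j2)}\quad(\gamma+l>0),\qquad Z(1)\propto\frac{\Gamma(c)}{\Gamma_*(\gamma)}\quad(\gamma>0).$$

For $\gamma\le0$, the standard asymptotics of ${}_2F_1$ at $1$ give

$$\lim\frac ZS\propto\frac{\Gamma(c)}{\Gamma_*(0)},\qquad\lim\frac{Z_0}S\propto\frac{\Gamma(c-j)}{\Gamma_*(-\frac j2)}.$$

After division by $K_j^\flat$, $K_j^\sharp$ and $K_{j-1}^\sharp$ respectively, the three identities therefore have rational Taylor coefficients, and they transfer.

*Step 4: integration.* Let $W_{k,j}(x;u)$ be the integral of $\omega_{k+j}(y;u)$ over (10). Equation (12) follows from (14), since there is no flux through $y_i=1$ or $y_i=y_l$.

If $\gamma>0$, the integrand is bounded by a constant times $\prod(1-y_i)^{n-1/2}$, which is integrable. Boundedness and (a) follow from (17).

If $\gamma\le0$, split $R$ as in (16). By (19), the term $l=0$ contributes a bounded ratio with limit $(-1)^{k+j}W^\sharp_{k,j}(\bar x)$. The other terms contribute a bounded ratio by (18). To find their limit, note that $S(u)\ge\mathrm{const}\,(1-u)^\gamma$, so

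$$\int_z^1e_u(y)\,dy\le\mathrm{const}\Big(\frac{1-z}{1-u}\Big)^{n+1}.$$

Thus the mass of $e_u$ above a level tends to $0$ if that level tends to $1$, and it tends to $1$ otherwise. This settles the case $\bar\theta=1$.

Let $\bar\theta<1$. The largest coordinate in (10) is $y_{k+j}$, with $j\ge1$, or $y_1$, with $k\ge1$. By (20) and antisymmetry, the first possibility contributes $(-1)^{k+j-1}W^\sharp_{k,j-1}(\bar x)$. The second contributes the last term of (13).

*Step 5: nongeneric pairs.* The pairs $(p+z,q+z)$ with $z$ on a small circle about $0$ are generic and have the same $m$. Average $R$ over this circle. By the mean value property, the average has the coefficients $r_d$ of the central pair, so it gives a solution of (14).

The bounds above, for $W_{k,j}$ if $\gamma>0$ and for $W_{k,j}/S$ if $\gamma\le0$, are uniform on the circle. The formulas for their limits are holomorphic in the disc. Both therefore pass to the centre. ∎

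We next define a random map. Let $U_0=0$ and

$$dU_t=\mu(U_t)\,dt+\sqrt{2U_t(1-U_t)}\,dB_t,\qquad\mu(u)=c-(a+b+1)u+2u(1-u)\frac{Z'(u)}{Z(u)},\tag{21}$$

where $B$ is a Brownian motion. The drift is smooth on $[0,1)$ and positive at $0$. So there is a unique nonnegative solution up to the time $T$ at which it reaches $1$. Its generator is $Z^{-1}LZ$.

The generator sends the function

$$\Psi(u)=\int_0^u\frac{w^{-c}(1-w)^{\gamma-1}}{Z(w)^2}\int_0^wz^{c-1}(1-z)^{-\gamma}Z(z)^2\,dz\,dw,$$

which is smooth on $[0,1)$, to the constant $1$. Near $1$, the function $Z$ has order $1$, $|\log(1-u)|$ or $(1-u)^\gamma$ according as $\gamma>0$, $\gamma=0$ or $-\frac12<\gamma<0$. In each case $\Psi(1)<\infty$, and Dynkin's formula gives $\mathbb ET\le\Psi(1)<\infty$.

For $x\in(0,1)$, solve

$$\dot x_t=v(x_t,U_t),\qquad x_0=x,$$

and put $g(x)=\lim_{t\to T}x_t$. Solving backwards from $y<1$ at time $T$ defines a continuous, strictly increasing map $\varphi$ of $(0,1)$ onto an interval $(0,\zeta)$. We have $g=\varphi^{-1}$ on $(0,\zeta)$ and $g=1$ on $[\zeta,1)$. Consequently

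$$\varphi(y)\le x\iff y\le g(x).\tag{22}$$

**Lemma 2.** *Take $\varphi$ independent of the roots to which it is applied.*

*(a) If $\gamma>0$ and $k$ roots $\Theta_i^\flat$ exist, then $\varphi(\Theta_1^\flat),\dots,\varphi(\Theta_k^\flat)$ are $k$ roots for $(p,q,n)$.*

*(b) If $\gamma\le0$ and $k-1$ roots $\Theta_i^\sharp$ exist, then $\zeta,\varphi(\Theta_1^\sharp),\dots,\varphi(\Theta_{k-1}^\sharp)$ are $k$ roots for $(p,q,n)$. For $k=1$, nothing is assumed about the $\sharp$ roots.*

**Proof.** Move all the levels by the flow. By (12) and Itô's formula, $W_{i,j}(x_t;U_t)/Z(U_t)$ is a local martingale on $[0,T)$. The levels increase, so it is bounded by Lemma 1. Hence $W_{i,j}(x)$ is the expectation of its limit at $T$.

In case (a), sum over $j$ with the signs $(-1)^j$, as (7) allows. We obtain $P_i(x)=\mathbb EP_i^\flat(g(x))$, which is (11) by (22).

In case (b), we first verify the hypothesis of Lemma 1(b). For a single level $x_t$, set

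$$z=\frac{1-x_t}{1-U_t},\qquad w=\frac1{1+z},\qquad\psi=(1-w)^\varepsilon,\qquad\varepsilon=\frac{n+1}2.$$

By Itô's formula, the drift of $\psi$ is

$$\frac{\varepsilon w\psi}{1-U_t}\Big[\mu(U_t)+U_t-\frac{x_t}{2(1+U_tz)}+U_t(\varepsilon w-1+w)\Big].$$

Since $(1-u)Z'/Z\to-\gamma$, we have $\mu(u)+u\to-\gamma$ as $u\to1$. On the event $g(x)=1$, the bracket is therefore

$$-(1+\gamma)(1-w)-\varepsilon w+o(1)\le-\varepsilon+o(1)\qquad(t\to T).$$

As $\psi$ is bounded, its local martingale part is bounded below on this event, and so converges almost surely. It follows that $\psi$ converges and that $\int_0^Tw\psi\,dt/(1-U_t)<\infty$.

On the other hand, $\log(1-x_t)\to-\infty$ and the flow equation force $\int_0^Tw\,dt/(1-U_t)=\infty$. Thus $\psi\to0$, that is, $z\to0$, as required.

Now multiply (13) by $(-1)^j$ and sum over $j$. The differences telescope to zero, leaving

$$P_0(\theta)=\Pr\{\zeta\le\theta\},\qquad P_i(x)=\mathbb E\big[\mathbf 1\{x_2<\zeta\le x_1\}\,P^\sharp_{i-1}(g(x_3),\dots,g(\theta))\big].$$

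Since $F(1-)=1$, we have $\zeta<1$ almost surely. By (22), these identities are (11). ∎

**Proof of sufficiency in Theorem 2.** We prove part 3 by induction on $k$. Repeated use of Lemma 2(a) reduces $n$ to the range $(-1,-\frac12]$. There $\gamma=-\delta/2$, so $c=(p+q-\delta)/2>0$. Lemma 2(b) settles $k=1$. For larger $k$, it reduces the claim to the existence of $k-1$ roots for $(p-1,q-1)$, with the same $\delta$.

In part 1, $\min(p,q)>k-1$ implies $\max(p,q)\ge k$. Then $p+q>2k-1$, and part 3 applies.

In part 2, integer $n$ is covered by Theorem 3. Positive half-integers follow by Lemma 2(a). The value $n=-\frac12$ follows from Lemma 2(b) and Theorem 3 for $(p-1,q-1,0)$. ∎

Under the hypotheses of part 3, the proof gives the following construction, in which all draws are independent.

> **Algorithm 1: the $k$ largest roots for real $p,q$**
>
> **Input:** $p,q,n,k$. Let $\chi$ be the identity map.
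>
> **For** $i=1,\dots,k$:
> 1. While $n>-\frac12$: draw $\varphi$ using (21), and set $\chi\leftarrow\chi\circ\varphi$, $n\leftarrow n-\frac12$.
> 2. Draw $\varphi$, with endpoint $\zeta$, and set $\Theta_i=\chi(\zeta)$.
> 3. Set $\chi\leftarrow\chi\circ\varphi$ and $(p,q,n)\leftarrow(p-1,q-1,n+\frac12)$.
>
> **Output:** $\Theta_1,\dots,\Theta_k$, with joint density $f_k$.

## 5. Bounds from integer dimensions

The percentage points in fractional dimension lie between those of the neighbouring integer dimensions.

**Theorem 4.** *For fixed $n$, $\theta$ and $q>0$ with $q\ge\delta$, the value $F(\theta)=F_{p,q}(\theta)$ is nonincreasing in $p>0$. In particular, for $p,q\ge1$,*

$$F_{\lceil p\rceil,\lceil q\rceil}(\theta)\le F_{p,q}(\theta)\le F_{\lfloor p\rfloor,\lfloor q\rfloor}(\theta).$$

**Proof.** Every map used for $\Theta_1$ in Algorithm 1 has $b+\gamma\ge0$. The ratio of consecutive Taylor coefficients of $Z$ is

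$$\frac{(a+d)(b+d)}{(a+b+\gamma+d)(d+1)},$$

which is then nondecreasing in $a$. Hence $uZ'/Z$ is nondecreasing in $a$, and so is

$$\mu(u)=\gamma-u+(1-u)(a+b+2uZ'/Z).$$

Let $\tilde U$ correspond to a smaller $p$ than $U$, and fix a small $\eta>0$. Drive both with the same noise, so that $\tilde U\le U$ by the comparison theorem. Whenever their difference reaches $\eta$, pause $U$ and run $\tilde U$ with fresh noise until it catches up. The coefficients are bounded on $[0,1-\eta]$, so there are finitely many pauses before $U$ reaches $1-\eta$. After that time, let both processes finish independently.

Let $\varphi_\eta$ be the backward flow driven by $\max(U-\eta,0)$ up to that hitting time. The velocity $v$ is positive and increasing in $u$, so $\tilde\varphi\le\varphi_\eta$. For each $y<1$, we have $\varphi_\eta(y)\to\varphi(y)$ as $\eta\to0$. Thus $\tilde\varphi(y)$ is stochastically smaller than $\varphi(y)$, and letting $y\to1$ gives the same comparison for $\zeta$.

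Composition of independent increasing maps preserves this order, which proves monotonicity in $p$. The bounds follow by symmetry in $p$ and $q$. ∎

Both bounds can be evaluated with the algorithm of [1].

## 6. Remarks

For a small example, take $p=3$, $q=\frac12$ and $n=1$. There is no $3\times3$ Wishart matrix with half a degree of freedom. Nevertheless, (9) gives

$$F(\theta)=\theta^{3/4}\Big[1+\tfrac34(1-\theta)-\tfrac18(1-\theta)^2+\tfrac1{64}(1-\theta)^3\Big],$$

which is a CDF by Theorem 2. The negative coefficient reflects the signed $z$-measure. Here $K_2<0$, so $f_2$ takes negative values and there is no second root.

Theorem 2 is a complete classification when $2n$ is an integer. For other $n$ it is complete outside the squares $(l,l+1)^2$. Inside those squares we expect all the roots to exist, but we have proved only what part 3 gives.
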